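# Concurrent bandits in unknown games: the Lai–Robbins bound without coordination

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bandit learners whose rewards depend on one another's choices through an unknown game. Each user sees only her own rewards, and knows neither the number of users nor when they started. We give one parameter-free algorithm that reaches a pure Nash equilibrium in every class of games that has pure equilibria and is closed under fixing users' actions, and in every generic game that has one. When the equilibria are strict, the expected number of rounds spent away from the limit is $(C+o(1))\ln T$. The constant $C$ is the sum of the users' single-player Lai–Robbins constants at the equilibrium reached. A consistent central controller that reaches the same equilibrium cannot do better. We also determine the attainable rates for weakly acyclic games: $O(\ln T)$ is impossible, and every rate that grows faster than $\ln T$ is possible.

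## 1 Introduction

We ask whether learners who interfere with each other can find an equilibrium as cheaply as a lone learner finds her best arm. We first describe the two problems behind this question and the difficulty of combining them, and then turn to earlier work and to our results.

### 1.1 Learning in unknown games

Radios choosing channels and drivers choosing routes take part in games that they cannot observe. Each knows her own options and the rewards she has received. A policy that uses only this information is called *completely uncoupled* [2, 8]. Two long-standing demands on a multi-agent learner are that she should best-respond to a stationary environment, and that copies of her should reach an equilibrium [4].

### 1.2 Optimal bandit learning

The price of the first demand is known exactly. Lai and Robbins [13] showed that a uniformly good policy samples an arm of mean $\nu$ at least $(1-o(1))\ln T/\mathrm{kl}(\nu,\mu)$ times. Here $\mu$ is the best mean and $\mathrm{kl}$ is the Bernoulli relative entropy. Several policies attain this bound [9, 10]. Our question is whether the second demand costs anything more.

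### 1.3 Multiple learners in one game

An optimal learner of age $t$ revisits a discarded arm about once in $t$ rounds. If another user's move makes that arm attractive, noticing this multiplies her age by a heavy-tailed random factor. Her response may in turn invalidate what the others have learned. An unbounded number of such factors can make the expected time to equilibrium infinite. Exploring more is the obvious remedy, but it forfeits the optimal constant.

The difficulty is greatest in non-generic games, such as congestion games. There, a user's alternatives can change while her current reward stays the same.

### 1.4 Related work

Our starting point is the MEGA algorithm of Avner and Mannor [1], designed for users who collide on the arms of one bandit. In MEGA, a user new to an arm yields easily, while an established user hardly ever does. A user who fails on an arm avoids it for a period that grows with time, and then returns. We carry this mechanism over to arbitrary interactions, where no collision signal exists. For the collision model itself, algorithms that exploit its structure have logarithmic regret [3].

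Regret testing [8], trial-and-error learning [19] and the dynamics of [2] play an exact or approximate equilibrium a $1-\epsilon$ fraction of the time. Marden et al. [14] obtain a similar guarantee in weakly acyclic games, also with noisy rewards. For a fixed $\epsilon$, these are linear regret bounds. Exponential weights converge in generic potential games [5], and have logarithmic regret in hierarchical matching markets [6]. Kiremitci et al. [12] obtain logarithmic bounds in general stochastic games, but their agents broadcast a bit to each other.

The closest result is that of Ito et al. [11]. They show that Tsallis-INF has logarithmic regret, optimal up to a constant factor, in two-player zero-sum games with a unique pure equilibrium. They name multi-player general-sum games as a further challenge.

Several of our ingredients are borrowed. Reacting to a change in one's own reward is Young's idea [19]. Growing a set of discontent users appears in [19] and in work on satisficing paths [18]. Equilibria of subgames are studied in [7]. Sampling an arm until the evidence against it reaches $\ln t$ is the principle of DMED [10], and plug-in likelihood ratios go back to Robbins and Siegmund [16].

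### 1.5 Contribution

We introduce a completely uncoupled algorithm that attains the Lai–Robbins constant for all users simultaneously (Theorem 1). It covers any number of users and needs no genericity beyond strictness of the equilibria. A matching lower bound holds even under central control (Theorem 2). To our knowledge, the exact constant was not previously attained in general-sum games.

For weakly acyclic games, the classical domain of payoff-based learning, we show that the corresponding statement is false. There, a rate is attainable if it grows faster than $\ln T$, and $O(\ln T)$ is not attainable (Theorems 3 and 4).

Section 2 sets up the model, Section 3 presents the algorithm and its analysis, and Section 4 treats weakly acyclic games. Proofs not given in the text appear in the appendix.

## 2 Framework

There are $N$ users. User $i$ has a set of arms $A_i$, with $2\le |A_i|\le K$, and a mean reward function $u_i:A\to[0,1)$, where $A=\prod_iA_i$. In each round the users choose a profile $a\in A$, and each user $i$ receives an independent Bernoulli reward with mean $u_i(a)$.

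User $i$ knows only $A_i$ and her own history. She starts her policy and her clock after an unknown number $e_i\ge0$ of rounds, and stays on a fixed arm until then. Let $d=\max_ie_i$.

User $i$ *can improve* at $a$ if $u_i(k,a_{-i})>u_i(a)$ for some arm $k$. An *equilibrium* is a profile at which no user can improve, so all equilibria in this paper are pure. It is *strict* if every unilateral deviation is strictly worse. Let $\mathcal E$ be the set of equilibria, and let $n_T(a)$ count the rounds up to $T$ in which $a$ is played. The regret is
$$R(T)=T-\max_{a\in\mathcal E}n_T(a),$$
and $\hat a_T$ denotes a maximizer. This quantity bounds each user's cumulative loss in mean reward against her round-by-round best responses.

For a strict equilibrium $a$, define
$$C(a)=\sum_{i=1}^N\sum_{k\ne a_i}\frac1{\mathrm{kl}\big(u_i(k,a_{-i}),\,u_i(a)\big)}.$$
The inner sum is the Lai–Robbins constant that user $i$ would face if all the others stayed at $a_{-i}$ from the start.

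No completely uncoupled policy can handle every game that has an equilibrium [2]. The obstacle is a group of users whose troubles are invisible to the rest. We ask only that such a group can settle by itself.

**Definition 1.** A nonempty set $S$ of users is *sealed* at a profile $b$ if $u_i(a_S,b_{-S})=u_i(b)$ for all $i\notin S$ and all $a_S$. A game is *admissible* if, whenever $S$ is sealed at $b$, the game played by $S$ with the others fixed at $b_{-S}$ has an equilibrium.

The set of all users is always sealed, so an admissible game has an equilibrium. Two large families are admissible.

- Every class of games that have equilibria and that is closed under fixing some users' arms. Examples are ordinal potential games, supermodular games [17], and singleton congestion games with user-specific decreasing rewards [15].
- Every game that has an equilibrium and in which no proper set is ever sealed. These are Young's interdependent games [19], and they include all generic games with an equilibrium.

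## 3 Admissible games

Our policy rests on four principles.

1. Users explore at random times, so that an explorer does not dislodge a settled user.
2. Persistence grows with tenure. A user who has just given up may do so again on a coin toss. A recent mover tests all her alternatives, and an established user rarely tests any.
3. A failed arm is set aside until a deadline, and is never discarded.
4. The deadline is a likelihood ratio, updated only after it has expired. Old evidence can therefore never push it far into the future.

### 3.1 The BOLT algorithm

We call the policy Back-Off by Likelihood Tests (BOLT). Let
$$h_j=j^{1/3},\qquad \delta_j=\tfrac12j^{-1/4}.$$
Each user divides her own time into blocks. Block $j$ consists of $j$ guard rounds, a *core* of $j^4\lceil e^{h_j}\rceil$ rounds, and $j$ more guard rounds. The first $j$ blocks have total length $t_j$, with $\ln t_j=(1+o(1))h_j$.

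**Algorithm 1 (BOLT, for user $i$).** Choose any *baseline* arm $b$. Set $\tau=1$, $m_0=0$, and a deadline $D_k=1$ for every arm $k$. In block $j=1,2,\dots$:

1. The user is *on probation* if $j\le\tau$. Let $m$ be $m_{j-1}$ clipped to $[\delta_j,1-\delta_j]$.
2. An arm $k\neq b$ is *due* if it has been probed fewer than $j$ times in this block, and either the user is on probation or $D_k<e^{h_j}$.
3. In each core round in which some arm is due, *probe* (play) the first due arm with probability $1/j$. In all other cases play $b$.
4. When off probation, after a probe of $k$ with reward $X$, set
$$D_k\leftarrow D_k\Big(\frac qm\Big)^{X}\Big(\frac{1-q}{1-m}\Big)^{1-X}.$$
Here $q$ is the mean reward of all earlier probes of $k$ (zero if there are none), clipped to $[\delta_j,m]$.
5. Let $m_j$ be the mean reward of the first $j$ core rounds in which $b$ was played (zero if there were fewer).
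6. At the end of the core, draw a fair coin and a uniform *candidate* arm from $A_i$. *Give up* if one of the following holds:
   - (a) $|m_j-m_{j-1}|>\delta_j$;
   - (b) some arm was probed $j$ times in this block, with mean reward above $m_j+\delta_j$;
   - (c) the user gave up in block $j-1$ and the coin shows heads.
7. On giving up, set $\tau=(j+1)^2$ and use the candidate as the baseline from block $j+1$ on.

Each factor in step 4 lies in $[\delta_j,1/\delta_j]$, and is applied only when $D_k<e^{h_j}$. Hence, at the end of block $j$,
$$D_k\le e^{h_j}/\delta_j. \tag{1}$$

### 3.2 Analysis of the BOLT algorithm

The regret has three components: the time needed to settle, the probes made on probation, and the probes caused by expired deadlines. We show that the first two have finite expectation and that the third matches the Lai–Robbins bound.

Let $\Delta$ be the smallest positive difference between two values of the same $u_i$ (take $\Delta=1/2$ if there is none). Fix $j_0$ such that all $j\ge j_0$ satisfy
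$$j>d,\qquad j^2\ge2K,\qquad N/j\le\delta_j/8,\qquad \delta_j\le\Delta/4.$$
The lemmas concern blocks with index at least $j_0$. Asymptotic notation may depend on the game and on $d$.

Let $b^j$ be the profile of baselines in block $j$. Because of the guard rounds, every core of block $j$ lies in the rounds $(t_{j-1}+d,\,t_j]$, during which all users are in block $j$. Let $\mathcal F_j$ be the history up to round $t_j$, including the draws and decisions of block $j$.

In any core round, each other user independently probes with probability at most $1/j$. So the reward $X$ of user $i$ satisfies
$$\big|\mathbb E[X\mid\text{the past, and } i\text{ plays }k]-u_i(k,b^j_{-i})\big|\le N/j. \tag{2}$$

**Definition 2.** Block $j$ is *accurate* if the following hold for every user $i$:

- no arm is due at the end of her core;
- $m_j$ is within $\delta_j/4$ of $u_i(b^j)$;
- every arm $k$ that she probed $j$ times in the block has mean reward within $\delta_j/4$ of $u_i(k,b^j_{-i})$.

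The block is *quiet* if nobody gives up in it. It is *settled* if it is quiet and $b^j\in\mathcal E$.

We begin by showing that the tests are reliable.

**Lemma 1.** Block $j$ is inaccurate with probability at most $3NKe^{-\sqrt j/128}$. Moreover:

(i) If blocks $j-1$ and $j$ are accurate, rule (a) fires for user $i$ exactly when $u_i(b^j)\ne u_i(b^{j-1})$.

(ii) If block $j$ is accurate, rule (b) fires for user $i$ exactly when she probed $j$ times an arm that is strictly better at $b^j$. In particular, it fires if she is on probation and can improve.

(iii) If blocks $j-1$ and $j$ are accurate and block $j-1$ is settled, then block $j$ is settled.

(iv) Suppose that block $j-1$ is accurate and $u_i(b^j)=u_i(b^{j-1})$. In block $j$, each of user $i$'s probes of a strictly better arm has conditional mean at least $m+\Delta/2$. Each probe of a strictly worse arm has conditional mean at most $m-\Delta/2$.

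*Proof.* A user needs at most $Kj$ probes, so she plays her baseline at least $j$ times in the core. Her number of opportunities to probe is binomial with mean at least $j^3\ge2Kj$. It falls below $Kj$ with probability at most $e^{-j^3/8}$.

By (2), an empirical mean of $j$ rewards errs by more than $\delta_j/4$ only if its martingale part exceeds $\delta_j/8$ in absolute value. By the Azuma–Hoeffding inequality, this has probability at most $2e^{-j\delta_j^2/32}=2e^{-\sqrt j/128}$. A union bound gives the first claim.

The differences tested in (a) and (b) have error at most $3\delta_j/4$. The true differences are either zero or at least $\Delta\ge4\delta_j$ in absolute value. This gives (i) and (ii), which imply (iii). In (iv) we have $|m-u_i(b^j)|\le\delta_j$, and the claim follows from (2) and $\delta_j+N/j\le\Delta/2$. $\square$

Next, we show that periods of unrest are short. This is the only step that uses admissibility directly.

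**Lemma 2.** Let the game be admissible, and set $L=2N+1$ and $\kappa=(2K)^{-NL}$. Given $\mathcal F_j$, with probability at least $\kappa$, one of the blocks $j+1,\dots,j+L$ is quiet or inaccurate.

A quiet block need not be settled, because an established user may be backing off from an arm that has become attractive. The next lemma bounds how long this lasts, whatever she has observed before.

**Lemma 3.** Let $\gamma=1+\Delta^2/4$, let $r\le s$, and suppose that user $i$ can improve at the profile $b$. Let $W$ be the event that blocks $r,\dots,s$ are accurate, that their baseline profile is $b$, and that $i$ gives up in none of them. In any game,
$$\mathbb P(W\mid\mathcal F_r)\le4\sqrt r\,e^{-\gamma(h_s-h_r)}.$$

Such a wait multiplies the elapsed time by a factor whose tail exponent is strictly greater than one. Probation ensures that, over a long window, each user ends at most one wait. The exponent therefore survives.

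**Lemma 4.** In an admissible game, block $j$ fails to be settled with probability at most $e^{-(\gamma-o(1))h_j}$.

Let $J$ be the last block that is inaccurate or unsettled, or $j_0$ if that is larger.

**Corollary 1.** In an admissible game, for some $\gamma'>1$ and all large $j$, we have $\mathbb P(J\ge j)\le e^{-\gamma'h_j}$. Consequently $\mathbb E\,t_{J+1}<\infty$ and $\mathbb E J^4<\infty$.

The corollary follows by summing the bounds of Lemmas 1 and 4 over all blocks from $j$ on, and using $t_{j+1}=e^{(1+o(1))h_j}$.

After block $J$ the baseline profile is a fixed equilibrium $a^*$, and all probation ends by block $(J+1)^2$. Therefore
$$R(T)\le (t_J+d)+NK(J+1)^4+R^B(T), \tag{3}$$
where $R^B(T)$ counts the probes made off probation, after block $J$ and up to round $T$.

Let $j_T$ be the least $j$ with $t_j\ge T$. Then $j_T=(1+o(1))\ln^3T$, and so $R^B(T)\le NKj_T^2=O(\ln^6T)$. With strict equilibria we get a sharp bound.

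**Lemma 5.** In an admissible game whose equilibria are all strict,
$$\mathbb E R^B(T)\le\big(\mathbb E\,C(a^*)+o(1)\big)\ln T.$$

Combining (3), Corollary 1 and Lemma 5 yields our main result.

**Theorem 1.** Suppose that all users run BOLT in an admissible game. Almost surely, their baselines are eventually a fixed equilibrium $a^*$, and $\mathbb ER(T)=O(\ln^6T)$. If all equilibria are strict, then
$$\mathbb ER(T)\le\big(\mathbb E\,C(a^*)+o(1)\big)\ln T.$$

### 3.3 Optimality

As in the single-user case, a lower bound must exclude policies that simply guess.

**Definition 3.** A policy, possibly centralized, is *consistent* if in every game and for every $b\notin\mathcal E$,
$$\mathbb P\big(n_T(b)\ge T-\ln^2T\big)\le T^{-1+o(1)}.$$

This only asks that play rarely lock onto a profile that is not an equilibrium. By Markov's inequality, it holds in any game where $\mathbb ER(T)\le T^{o(1)}$. For $N=1$ it is thus implied by the assumption of Lai and Robbins.

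**Proposition 1.** BOLT is consistent.

**Theorem 2.** Suppose that $\mathcal E\neq\emptyset$ and all equilibria are strict. Every consistent policy satisfies
$$\mathbb ER(T)\ge\big(\mathbb E\,C(\hat a_T)-o(1)\big)\ln T.$$

Under BOLT, $\hat a_T=a^*$ eventually. So in an admissible game with strict equilibria,
$$\lim_{T\to\infty}\frac{\mathbb ER(T)}{\ln T}=\mathbb E\,C(a^*).$$
If the equilibrium is unique, no consistent policy has a smaller limit. If there are several, a consistent policy can do better only by selecting differently among them.

## 4 Weakly acyclic games

A game is *weakly acyclic* if, from every profile, some sequence of strict unilateral improvements leads to an equilibrium. One might expect Theorem 1 to extend to these games. It does not, even with an arbitrary constant.

**Theorem 3.** Consider a completely uncoupled policy. Suppose that a lone user who runs it on two arms with means $1/2$ and $1/4$ has $\mathbb ER(T)\le B\ln T$ for all $T\ge2$. For every $M\ge2$, there is a weakly acyclic $2\times M\times M$ game with a unique and strict equilibrium in which
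$$\mathbb ER(T)\ge\tfrac18T^{1-2B/M}$$
for infinitely many $T$.

Single-user games are weakly acyclic, so no such policy has regret $O(\ln T)$ throughout the class. Any unbounded extra factor removes the obstruction.

**Theorem 4.** Let $\varphi(T)/\ln T\to\infty$. There is a completely uncoupled policy with $\mathbb ER(T)=o(\varphi(T))$ in every weakly acyclic game whose equilibria are strict.

This policy is BOLT with the deadlines replaced by random back-off periods of growing length, as in MEGA.

## 5 Conclusion

In admissible games with strict equilibria, learning alongside others costs nothing to first order. Each user explores as much as she would if the others had been at equilibrium all along. In weakly acyclic games, an unbounded extra factor is necessary and sufficient.

Our guarantees are asymptotic. The lower-order terms in our analysis are very large and grow rapidly with $N$, and we report no experiments. BOLT does not choose among equilibria, and unlike the method of [11] it has no guarantee against adversarial opponents. Polynomial lower-order terms for structured classes are a natural next goal.

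## A Supplementary material: proofs

### A.1 Proof of Lemma 2

Let $S_l$ be the set of users who give up in block $l$, and let $U_l$ be the set for whom (a) or (b) fires. The coins and candidates of block $l$ have no effect before block $l+1$, so we may regard them as drawn after all cores of block $l$. Any prescribed outcome of these draws then has conditional probability at least $(2K)^{-N}$.

We prescribe the draws for $l=j+1,j+2,\dots$ as follows. If $U_l=\emptyset$, all coins show tails. The block is then quiet and we stop. Otherwise all coins show heads, so that $S_l=S_{l-1}\cup U_l$. The candidates of $S_l$ depend on whether it is sealed.

- If $S_l$ is not sealed at $b^l$, they change the mean reward of some user outside $S_l$.
- If $S_l$ is sealed at $b^l$, they form an equilibrium of the game of $S_l$ with the others fixed. We use the current baselines if these already form one.

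Suppose that the prescription is followed, that blocks $l,l+1,l+2$ are accurate and not quiet, and that $S_l=S_{l+1}=S_{l+2}=S$. Then $S$ is sealed at $b^l$, since otherwise Lemma 1(i) would put an outsider in $U_{l+1}$. So no member of $S$ can improve at $b^{l+1}$.

The set $S$ is also sealed at $b^{l+1}$, and hence $b^{l+2}=b^{l+1}$. In block $l+2$, rule (a) fires for nobody and rule (b) fires for no member of $S$. Since $U_{l+2}\subseteq S$, we get $U_{l+2}=\emptyset$. Block $l+2$ is then quiet, a contradiction.

Thus, while blocks are accurate and not quiet, $S_l$ gains a member every two blocks. Since $|S_{j+1}|\ge1$, this cannot last through block $j+2N+1$. The prescription is followed for the at most $L$ blocks needed with probability at least $\kappa$. $\square$

### A.2 Proof of Lemma 3

Let $k$ be a strictly better arm for user $i$ at $b$. On $W$, Lemma 1(ii) shows that $k$ is probed fewer than $s$ times in block $s$. It is not due at the end of that core, so $D_k\ge e^{h_s}$ at that time.

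Follow $D_k^\gamma$ from the end of block $r$. Stop at the end of the first block $l\geq r$ such that $l=s$, or block $l$ is inaccurate, or one of $b^l,b^{l+1}$ differs from $b$. We claim that the stopped process is a supermartingale.

Before it stops, Lemma 1(iv) shows that each probe of $k$ has conditional mean at least $m+\Delta/2$. In particular, $1-m\ge\Delta/2$. The factor in step 4 equals $1+y$, where
$$y=-\lambda(X-m),\qquad \lambda=\frac{m-q}{m(1-m)}\in\Big[0,\frac2\Delta\Big],$$
and $\lambda$ is determined before the probe. Since $y\ge-1$ and $0\le\gamma-1\le1$, concavity gives
$$(1+y)^\gamma\le(1+y)\big(1+(\gamma-1)y\big)=1+\gamma y+(\gamma-1)y^2.$$
The conditional mean of the right side is at most $1-\lambda\Delta/2+\lambda^2\Delta^2/4\le1$. This proves the claim.

By (1), the initial value is at most $\delta_r^{-2}e^{\gamma h_r}=4\sqrt r\,e^{\gamma h_r}$. On $W$, the final value is at least $e^{\gamma h_s}$. Markov's inequality completes the proof. $\square$

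### A.3 Proof of Lemma 4

Let $r=\lceil j^{3/4}\rceil$, and consider the window of blocks $r,\dots,j$. Since $(r+1)^2\ge j$, a user who gives up in the window is on probation for the rest of it.

We discard two events. By Lemma 1, some block in the window is inaccurate with probability $e^{-\Omega(j^{3/8})}$. By Lemma 2, the window contains $\lfloor\sqrt j\rfloor$ consecutive accurate blocks, none of them quiet, with probability $e^{-\Omega(\sqrt j)}$. Both probabilities are $o(e^{-\gamma h_j})$.

Suppose that neither event occurs and that block $j$ is unsettled. By Lemma 1(iii), no block in the window is settled. Let $[r_1,s_1],\dots,[r_n,s_n]$ be the maximal runs of quiet blocks in the window. On each run the baseline profile is constant and is not an equilibrium.

*There are at most $N+1$ runs.* If $s_p<j$, some user $i$ gives up in block $s_p+1$. Rules (a) and (c) cannot fire after a quiet block, so (b) fired, and $i$ can improve at $b^{s_p}$. She did not give up in block $s_p$, so by Lemma 1(ii) she was off probation there. Hence block $s_p+1$ is the first in the window in which she gives up. This happens at most once for each user.

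*The runs cover almost all of the window.* There are at most $N+2$ gaps before, between and after the runs. Across each gap, $h$ increases by at most $\sqrt j\cdot r^{-2/3}/3\le1/3$. Therefore
$$\sum_{p=1}^n(h_{s_p}-h_{r_p})\ge h_j-h_r-\frac{N+2}3. \tag{4}$$

Fix endpoints that satisfy (4). The event that $[r_p,s_p]$ consists of accurate quiet blocks at a non-equilibrium profile is $\mathcal F_{s_p}$-measurable. By Lemma 3, its probability given $\mathcal F_{r_p}$ is at most $4\sqrt j\,e^{-\gamma(h_{s_p}-h_{r_p})}$. These bounds multiply by successive conditioning.

There are $j^{O(N)}$ choices of endpoints, so the total probability is at most $j^{O(N)}e^{-\gamma(h_j-h_r)}$. The lemma follows because $h_r$ and $\ln j$ are both $o(h_j)$. $\square$

### A.4 Proof of Lemma 5

Let $H=h_{j_T}=(1+o(1))\ln T$ and $j_*=\lfloor H^{1/8}\rfloor$. A user probes a given arm at most $H^{1/4}$ times in the first $j_*$ blocks, and at most $H^6$ times in the first $j_T$ blocks.

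For a user $i$ and an arm $k$, let $X_1,\dots,X_{\bar n}$ be the rewards of her probes of $k$ in blocks $j_*+1,\dots,j_T$. Let $Y_n$ be the sum of the first $n$ of these rewards minus the sum of their conditional means. Let $G$ be the event that $(J+1)^2\le j_*$ and that, for all $i$ and $k$,
$$|Y_n|\le n^{2/3}\quad\text{whenever }\sqrt H\le n\le\bar n.$$
Corollary 1 and the Azuma–Hoeffding inequality give $\mathbb P(G^c)\le e^{-H^c}$ for some $c>0$ and all large $T$. So $G^c$ contributes $o(1)$ to $\mathbb ER^B(T)$.

We now argue on $G$, where all error terms are bounded deterministically. Fix $k\ne a_i^*$, and put $\mu=u_i(a^*)$ and $\nu=u_i(k,a^*_{-i})$, so that $0\le\nu<\mu<1$. After block $j_*$ nobody is on probation, the baseline profile is $a^*$, and $m=\mu+o(1)$. By (2), for $\sqrt H\le n\le\bar n$,
$$X_1+\dots+X_n=n\nu+O(nH^{-1/8}). \tag{5}$$
The at most $H^{1/4}$ older probes change the running mean by $o(1)$. Hence every probe after the first $\lceil\sqrt H\rceil$ uses $q=\nu+o(1)$.

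Each update changes $\ln D_k$ by $O(\ln H)$. The older probes and the first $\lceil\sqrt H\rceil$ new ones therefore contribute $o(H)$ in total. The remaining probes among the first $n$ contribute as follows.

- Each zero adds $\ln\frac{1-\nu}{1-\mu}+o(1)$.
- If $\nu>0$, each one adds $\ln\frac\nu\mu+o(1)$.
- If $\nu=0$, then by (5) all the ones together subtract $O(nH^{-1/8}\ln H)=o(n)$.

By (5), after $n\ge\sqrt H$ probes we have
$$\ln D_k\ge n\big(\mathrm{kl}(\nu,\mu)-o(1)\big)-o(H).$$
Just before the last probe, $\ln D_k<H$. Thus $\bar n\le(1+o(1))H/\mathrm{kl}(\nu,\mu)$.

The arm $a_i^*$ is not probed after block $J$. Summing over $i$ and $k\neq a_i^*$ gives $R^B(T)\le(C(a^*)+o(1))H$ on $G$. $\square$

### A.5 Proof of Proposition 1

Let user $i$ be able to improve at $b$, and suppose that $n_T(b)\ge T-\ln^2T$. Put $j=j_T-1$, $r=\lceil j^{3/4}\rceil$ and $s=j-\lceil\sqrt j\rceil$.

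For large $T$, the baseline profile of each block in $r,\dots,j$ is played at least $e^{h_r}>\ln^2T$ times before round $T$. All these profiles therefore equal $b$. By Lemma 1, all these blocks are accurate except with probability $o(1/T)$. Two cases remain.

If $i$ does not give up in blocks $r,\dots,s$, Lemma 3 bounds the probability by $T^{-\gamma+o(1)}$.

Otherwise she is on probation in blocks $s+1,\dots,j-1$, and by Lemma 1(ii) she gives up in each of them. All her candidates in these blocks must then equal $b_i$. This has probability at most $2^{1-\sqrt j}=o(1/T)$. $\square$

### A.6 Proof of Theorem 2

We use the change of measure of [13]. Fix $\eta\in(0,1)$, an equilibrium $a$, a user $i$ and an arm $k\ne a_i$. Put $z=(k,a_{-i})$, $\nu=u_i(z)$ and $\mu=u_i(a)$.

Choose $\mu'\in(\mu,1)$ with $\mathrm{kl}(\nu,\mu')\le(1+\eta)\,\mathrm{kl}(\nu,\mu)$. Let $\mathbb P'$ refer to the game in which the single entry $u_i(z)$ is raised to $\mu'$. In that game, $a$ is not an equilibrium. Define
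$$n^*=\frac{(1-\eta)\ln T}{\mathrm{kl}(\nu,\mu)},\qquad F=\{n_T(a)\ge T-\ln^2T,\ \ n_T(z)\le n^*\}.$$

Let $\Lambda_n$ be the log-likelihood ratio of $\mathbb P$ to $\mathbb P'$ for the first $n$ rewards of user $i$ at $z$. The log-likelihood ratio of the whole history is $\Lambda_{n_T(z)}$. We have $n^*\mathrm{kl}(\nu,\mu')\le(1-\eta^2)\ln T$. So, by the strong law of large numbers, $\max_{n\le n^*}\Lambda_n\le(1-\eta^2/2)\ln T$ with probability $1-o(1)$. Consistency now gives
$$\mathbb P(F)\le T^{1-\eta^2/2}\,\mathbb P'(F)+o(1)=o(1).$$

Take a union bound over $a$, $i$ and $k$. With probability $1-o(1)$, either $R(T)>\ln^2T$, or every unilateral deviation from $\hat a_T$ is played more than its own $n^*$ times. In both cases, $R(T)\ge(1-\eta)C(\hat a_T)\ln T$ for large $T$. Since $C$ is bounded on $\mathcal E$ and $\eta$ is arbitrary, the theorem follows. $\square$

### A.7 Proof of Theorem 3

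Write profiles as $(w,x,y)$, with $w\in\{0,1\}$ and $x,y\in\{1,\dots,M\}$. All users start together. Define a reference game by
$$u_1=\tfrac12-\tfrac w4,\qquad u_2=\tfrac14+\tfrac12\mathbf 1\{x=y\},\qquad u_3=\begin{cases}\tfrac14+\tfrac12\mathbf 1\{x\ne y\}&\text{if }w=0,\\[2pt] \tfrac14+\tfrac12\mathbf 1\{x=y\}&\text{if }w=1.\end{cases}$$
For $z\in\{1,\dots,M\}$, game $z$ differs from it only in that $u_1(1,z,z)=3/4$.

The profile $(1,z,z)$ is a strict equilibrium of game $z$. From every other profile, an improvement path leads to it. If $x\ne y$, user 2 first moves to $y$. After that, play follows a suffix of the path
$$(1,y,y)\to(0,y,y)\to(0,y,z)\to(0,z,z)\to(1,z,z),\qquad y\ne z.$$
So game $z$ is weakly acyclic and has no other equilibrium.

In the reference game, the rewards of user 1 do not depend on the others. She behaves as if alone, and plays $w=1$ at most $B\ln T$ times in expectation. By the pigeonhole principle, some $z$ satisfies
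$$\mathbb E_0\,n_T(1,z,z)\le \frac{B\ln T}M$$
for infinitely many $T$, where the subscript $0$ denotes the reference game.

Take such a $T$, large enough that $F=\{n_T(1,z,z)\le T/2\}$ has $\mathbb P_0(F)\ge1/2$. The data-processing inequality and the chain rule for relative entropy give
$$\tfrac12\ln\frac1{\mathbb P_z(F)}-\ln2\le\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_z)=\mathrm{kl}(\tfrac14,\tfrac34)\,\mathbb E_0\,n_T(1,z,z)\le\frac{B\ln T}M.$$
Hence $\mathbb P_z(F)\ge T^{-2B/M}/4$. On $F$, the regret in game $z$ is at least $T/2$. $\square$

### A.8 Proof of Theorem 4

Choose a nondecreasing sequence $f_j\to\infty$ with $0<f_j\le j^{2/3}$, growing so slowly that $f_{j_T}\ln T=o(\varphi(T))$. Remove the deadlines from BOLT. Instead, each user independently declares block $j$ an *audit* with probability $\alpha_j=f_jj^{-2/3}$.

Off probation, an arm $k\ne b$ is now due when the block is an audit, $k$ has been probed fewer than $j$ times in it, and those probes, if any, have mean reward at least $m$. Lemma 1 holds with the same proof.

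*Audits.* Consider an audit under the hypothesis of Lemma 1(iv). A strictly worse arm is probed more than $n$ times with probability at most $e^{-n\Delta^2/2}$. It is therefore probed at most $1+2/\Delta^2$ times in expectation.

For a strictly better arm, choose $n_0$ with $\sum_{n>n_0}e^{-n\Delta^2/2}\le1/2$. Its first $n_0$ probes all succeed with probability at least $(\Delta/2)^{n_0}$. Given this, the Azuma–Hoeffding inequality shows that its running mean ever falls below $m$ with probability at most $1/2$. So, with probability at least $\rho=(\Delta/2)^{n_0}/2$, the arm stays due until it has been probed $j$ times. In that case the user gives up or the block is inaccurate.

*Settling.* Consider again the window from $r=\lceil j^{3/4}\rceil$ to $j$. Let $V$ be the set of users who have given up in it so far. All of them are on probation. Divide the blocks after $r$ into consecutive groups of $L'=|A|+1$. Call a group a *success* if $V$ grows during it, or one of its blocks is settled, or one of its blocks or the preceding block is inaccurate.

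We claim that each group is a success with conditional probability at least
$$(2K)^{-NL'}\rho\,f_r\,j^{-2/3}. \tag{6}$$
Take a shortest improvement path from the group's first baseline profile to an equilibrium. It visits at most $|A|$ profiles, and we follow it at one profile per block. We may stop as soon as a block is inaccurate.

- If the next mover is in $V$, she gives up by Lemma 1(ii). We prescribe that she draws her next arm on the path and that all others draw their current arms.
- If the next mover is not in $V$, then with probability at least $\rho f_rj^{-2/3}$ she gives up or the block is inaccurate. This follows from Lemma 1(i) if her mean reward has just changed, from Lemma 1(ii) if she is on probation, and from an audit otherwise. The group is then a success and we stop.
- If the equilibrium is reached, we prescribe tails and the current arms for two blocks. The second of these is settled or inaccurate.

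This proves (6). By Chernoff's bound, at most $N$ groups are successes with probability $e^{-\Omega(f_rh_j)}$.

If the whole window is accurate and block $j$ is unsettled, then no block in it is settled. Every success must then enlarge $V$, so there are at most $N$ successes. Since $f_r\to\infty$, this and Lemma 1 show that block $j$ is unsettled with probability at most $e^{-2h_j}$ for large $j$. The conclusions of Corollary 1 follow as before.

*Regret.* The rounds up to the end of block $J+1$ and the probes made on probation have finite expected number. Every remaining probe belongs to an audit in a block whose predecessor is accurate and settled. That condition is determined before the block starts, and under it every alternative arm is strictly worse. Therefore
$$\mathbb ER(T)\le O(1)+NK\Big(1+\frac2{\Delta^2}\Big)\sum_{j\le j_T}\alpha_j=O(f_{j_T}\ln T)=o(\varphi(T)).\qquad\square$$
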